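# Robust Finite-Memory Testing of Three Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-memory test reads an unlimited stream of samples but retains only one of $S$ states. Hellman and Cover found the optimal long-run error for two hypotheses in 1970. For three general hypotheses, even its exponential rate in $S$ has remained open. We determine this rate for any three full-support distributions on a finite alphabet, together with the whole region of exponents of the six confusion probabilities. The result also holds when each hypothesis is a convex uncertainty set from which an adversary picks the law of every sample. For the converse, we treat the errors as robust average costs and approximate them by robust discounted values. The Bellman equations then cut the triangle of beliefs into at most $S$ thin convex cells, which we count by an area argument. A star-shaped machine attains the resulting bound.

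## 1 Introduction

A time-invariant machine with $S$ states cannot make its error vanish, however many samples it reads. For two distributions $p,q$, Hellman and Cover (1970) showed that the best long-run error is
$$\frac1{1+\chi^{(S-1)/2}},\qquad \chi=\max_{x,y}\frac{p(x)q(y)}{q(x)p(y)}.$$
This value is approached by a counter that moves one way on the best letter for $p$ and the other way on the best letter for $q$.

The extension to more hypotheses was taken up immediately (Sagalowicz 1970; Yakowitz 1974; Shubert 1974; Chandrasekaran and Lakshmanan 1978). These works give bounds and treat special families. To our knowledge, the optimal exponent for three general hypotheses has not been determined. One state can help to separate two pairs of hypotheses at once, and pairwise bounds do not say how far this sharing can go.

We approach the problem through robust Markov decision processes (MDPs). Wang et al. (2023) proved that normalized discounted values converge to average rewards uniformly over a compact family of kernels with bounded deviation matrices. A worst-case long-run guarantee therefore passes to a robust discounted Bellman equation. We apply this idea to the memory state of a machine, once for each hypothesis, and study the three value functions jointly.

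### 1.1 Challenges and Contributions

- **We determine the optimal exponents for three hypotheses.** The minimax exponent is the minimum of an explicit convex function over circulations on three vertices (Theorem 1). The formula covers both independent samples and adaptive adversaries.

- **We reduce arbitrary machines to convex partitions.** A machine may be reducible, periodic or far from reversible. The vanishing-discount limit handles these cases together and produces one convex cell per state.

- **We count the cells that pairwise arguments miss.** Comparing two hypotheses tests only the boundary of the belief triangle. This gives a bound that is not tight, even for three letters (Section 5). The missing term measures a cyclic asymmetry among the hypotheses. We recover it from an area inequality for the interior of the triangle.

- **We construct a matching machine.** It consists of three counters joined at a center. Each counter uses finitely many tests in fixed proportions.

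### 1.2 Related Work

**Finite-memory testing.** Berg, Ordentlich, and Shayevitz (2024) survey the area. For three coins, Chandrasekaran and Lakshmanan (1978) give machines within one bit of the optimal memory, which leaves a factor of two in $S$. The adversarial sampling model is due to Brandão et al. (2020). Managoli and Prabhakaran (2026) introduced its finite-memory version and found the exponent for two hypotheses. We use their model and their weighted tests, as well as the slowly exited end states of Hellman and Cover.

**Value functions and beliefs.** Theorem 2 adapts the uniform-convergence argument of Wang et al. (2023, Theorems 1–2 and Remark 1). Partitioning beliefs by value vectors goes back to Smallwood and Sondik (1973). Wilson (2014) uses beliefs to analyze discounted finite-memory decisions between two hypotheses.

**Convex partitions.** Theorem 4 resembles the plank theorems of Bang (1951), Kadets (2005), and Akopyan and Karasev (2012). Those results concern translations, whereas Bayesian updates act projectively. Our comparison of a triangle with a slightly smaller one follows a counting idea of Mirzakhani and Vondrák (2017). The circulations play the role of the paired calibrations of Lawlor and Morgan (1994).

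## 2 Preliminaries and Problem Model

Hypotheses are indexed modulo $3$. Hypothesis $j$ is a set $\mathcal P_j$ of distributions on a finite alphabet $\mathcal X$. Singletons give the classical problem.

**Assumption 1.** Each $\mathcal P_j$ is nonempty, compact and convex. There is $p_{\min}>0$ such that $p(x)\ge p_{\min}$ for all $x$ and all $p\in\bigcup_j\mathcal P_j$.

This assumption is in force throughout.

**Machines and errors.** A machine $M$ has at most $S$ states, an initial state $s_0$, transition probabilities $\pi(s'\mid s,x)$, and a decision $d(s)\in\{1,2,3\}$ at each state. Under hypothesis $j$, an adversary who sees all past samples and states chooses the law of the next sample from $\mathcal P_j$. For $i\ne j$, the confusion probability is
$$e_{ij}(M)=\sup_{\text{adversary}}\ \limsup_{n\to\infty}\frac1n\sum_{t<n}\Pr\nolimits_j[d(s_t)=i].$$
Define the error under $j$ in the same way, using the event $d(s_t)\ne j$. Let $P^*(S)$ be the infimum over machines of the largest of the three errors.

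A vector $b=(b_{ij})_{i\ne j}$ is *achievable* if there are machines $M_S$ with at most $S$ states such that
$$\liminf_{S\to\infty}-\frac1S\ln e_{ij}(M_S)\ge b_{ij}\quad\text{for all }i\ne j.$$

**Tests and circulations.** A *test* is a pair $(f,g)$ of nonzero, nonnegative functions on $\mathcal X$. Write $pf=\sum_xp(x)f(x)$. The gain of the test for $i$ against $j$ is
$$G_{ij}(f,g)=\min_{p\in\mathcal P_i,\ q\in\mathcal P_j}\ln\frac{pf\cdot qg}{pg\cdot qf}.$$
Gains are bounded in absolute value by $2\ln(1/p_{\min})$.

A *circulation* is a nonnegative vector $w=(w_{ij})_{i\ne j}$ with $\sum_jw_{ij}=\sum_jw_{ji}$ for every $i$. With $x^+=\max(x,0)$, put
$$\kappa(w)=\max_i\ \sup_{(f,g)}\ \sum_{j\ne i}w_{ij}\,G_{ij}(f,g)^+ .\tag{1}$$
This function is convex, continuous and positively homogeneous.

**Theorem 1 (Optimal exponents).** *A vector $b\in(0,\infty)^6$ is achievable if and only if*
$$\sum_{i\ne j}w_{ij}b_{ij}\le\kappa(w)\quad\text{for every circulation }w.\tag{2}$$
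*Moreover,*
$$\lim_{S\to\infty}-\frac1S\ln P^*(S)=E:=\min\Big\{\kappa(w):\ w\text{ a circulation},\ \sum_{i\ne j}w_{ij}=1\Big\}.$$

Section 3 develops the converse and Section 4 the construction. The proofs are in the appendices.

## 3 Limit Approach for the Converse

Fix a machine, one of the three sets $\mathcal P$, and a cost $r\ge0$ on the states. A stationary adversary picks $p_s\in\mathcal P$ separately at each state $s$. The resulting kernels $P$ form a compact rectangular family. Let $\bar r_P(s)$ be the average cost from $s$ under $P$.

For $\gamma\in(0,1)$, the robust discounted value $V_\gamma=\max_P(I-\gamma P)^{-1}r$ satisfies
$$V_\gamma(s)=r(s)+\gamma\max_{p\in\mathcal P}\sum_{x,s'}p(x)\,\pi(s'\mid s,x)\,V_\gamma(s')\tag{3}$$
(Iyengar 2005; Nilim and El Ghaoui 2005). Our kernels need not be unichain, but they share one zero pattern. This is enough for the argument of Wang et al. (2023).

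**Theorem 2 (Uniform convergence).** *As $\gamma\to1$, we have $(1-\gamma)(I-\gamma P)^{-1}r\to\bar r_P$ uniformly in $P$. Hence $(1-\gamma)V_\gamma(s)\to\max_P\bar r_P(s)$ for every $s$. No adaptive adversary obtains a long-run average cost above $\max_{s,P}\bar r_P(s)$.*

We next combine the three Bellman equations. A *belief* is a nonzero vector $\lambda\in[0,\infty)^3$, taken up to positive scaling. Beliefs form a triangle $\Delta$. A *cell* is a closed convex polygon in $\Delta$ with nonempty interior. For $p\in\mathcal P_1\times\mathcal P_2\times\mathcal P_3$, the posterior after a letter $x$ is
$$\lambda\circ p(x)=\big(\lambda_1p_1(x),\lambda_2p_2(x),\lambda_3p_3(x)\big).$$

**Definition 1.** A cell $C$ is *thin* if there are no $\lambda\in(0,\infty)^3$ and $p\in\mathcal P_1\times\mathcal P_2\times\mathcal P_3$ such that $\lambda\circ p(x)\in C$ for every $x$.

Given positive numbers $L_{ij}$, cutting off the three corners of $\Delta$ leaves the hexagon
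$$\mathcal H(L)=\Big\{\lambda:\ \lambda_i\le\sum_{j\ne i}e^{L_{ij}}\lambda_j\ \text{ for all }i\Big\}.$$

**Theorem 3 (Belief partition).** *Suppose that a machine with $S$ states has $e_{ij}\le e^{-L_{ij}}/7$ for all $i\ne j$, where $L_{ij}>0$. Then $\mathcal H(L)$ is a union of at most $S$ thin cells with disjoint interiors.*

It remains to count the cells.

**Theorem 4 (Counting thin cells).** *For every circulation $w$ and every $\eta>0$ there is a constant $c_0\ge0$, independent of $L$ and $S$, with the following property. If $\mathcal H(L)$ is a union of $S$ thin cells with disjoint interiors, then*
$$\sum_{i\ne j}w_{ij}L_{ij}\le(\kappa(w)+\eta)S+c_0 .$$

In logarithmic coordinates, a thin cell consists of a bounded center and at most three narrow legs, one running toward each edge of $\Delta$. The widths of any two legs are asymptotically bounded by the gains of a single test.

A circulation is the sum of a symmetric part and a directed 3-cycle. The symmetric part is accounted for by the lengths in which cells meet the edges of $\Delta$. For the 3-cycle, we slide a fixed triangle over the partition. At almost every position, at most one cell can join a vertex of this triangle to the opposite side. Integrating this observation charges almost every cell for at most one of its legs, and the charge is exactly the one that (1) allows.

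## 4 Direct Approach for Achievability

The machine has three arms that meet at a center, and the tip of arm $i$ announces $i$. An arm consists of *blocks* $(f,g,m)$, each of which repeats one test $m\ge0$ times. A shortcut across each block keeps a negative gain from cancelling the work of other blocks.

**Algorithm 1: Star machine**

**Input:** a nonempty list of blocks for each arm, numbers $\psi_1,\psi_2,\psi_3$, and small $\theta,\delta>0$.

1. Scale the two functions of each test in arm $i$ so that $\max_{p\in\mathcal P_i}pg/pf=1$ and $f,g\le1$. This does not change the gains.
2. Number each arm from its tip $0$ toward the center. A block occupies one *junction* followed by $m$ *inner states*. The tip is the first junction, and the center follows the last block.
3. On letter $x$, an inner state $s$ moves to $s-1$ with probability $\theta f(x)$ and to $s+1$ with probability $\theta^2g(x)$.
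4. A junction $a$ moves to $a+1$ with probability $\theta$ and to $a+m+1$ with probability $\theta^{m+1}$. If $a>0$, it moves to $a-1$ with probability $\theta$.
5. The center moves to each of its three neighbors with probability $\theta$.
6. At the tip of arm $i$, multiply both exit probabilities by $\delta e^{\psi_i}\theta^{-n_i}$, where $n_i$ is the number of inner states in that arm.
7. With the remaining probability, the state is unchanged. The initial state and the decisions away from the tips are arbitrary.

**Theorem 5.** *Let $k$ be the total number of blocks, and let $A_{ij}$ be the sum of $m\,G_{ij}(f,g)^+$ over the blocks of arm $i$. If first $\theta$ and then $\delta$ are chosen small enough, Algorithm 1 satisfies*
$$e_{ij}\le 2\cdot3^k\exp(-A_{ij}-\psi_i+\psi_j)\quad\text{for all }i\ne j.$$

The numbers $\psi_i$ cost no states. Eliminating them by duality produces the circulations in Theorem 1.

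## 5 Examples

**Three fixed distributions.** Let $\mathcal P_j=\{p_j\}$. Let $Z_i\subset(0,\infty)^2$ be the convex hull of the points $(p_j(x)/p_i(x))_{j\ne i}$, $x\in\mathcal X$. Then
$$\kappa(w)=\max_i\Big\{\max_{\zeta\in Z_i}\sum_{j\ne i}w_{ij}\ln\zeta_j-\min_{\zeta\in Z_i}\sum_{j\ne i}w_{ij}\ln\zeta_j\Big\}.\tag{4}$$
Indeed, $(p_jf/p_if)_{j\ne i}$ ranges over $Z_i$, so (4) is (1) without positive parts. To see that these can be dropped, write $v_l=\ln(p_lf/p_lg)$, so that $G_{ij}=v_i-v_j$. The only nontrivial case is $v_k>v_i>v_j$. There, $w_{ij}\le w_{ji}+w_{jk}$ gives
$$w_{ij}(v_i-v_j)\le w_{ji}(v_i-v_j)+w_{jk}(v_k-v_j),$$
and the right side is the value of the test $(g,f)$ for index $j$.

**A cyclic triple.** Take $p_1=(3,2,1)/6$, $p_2=(1,3,2)/6$ and $p_3=(2,1,3)/6$. By convexity and cyclic symmetry, we may assume $w_{i,i+1}=t/3$ and $w_{i,i-1}=(1-t)/3$. The vertices of $Z_1$ are $(\frac13,\frac23)$, $(\frac32,\frac12)$ and $(2,3)$. Thus
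$$3\kappa(w)=\max\Big\{t\ln6+(1-t)\ln\tfrac92,\ \ t\ln\tfrac43+(1-t)\ln6\Big\}.$$
The minimum is at $t=\ln\frac43/\ln6$, which gives
$$E=\frac13\Big(\ln\frac92+\frac{\ln^2(4/3)}{\ln6}\Big)\approx0.517 .$$
The pairwise Hellman–Cover bound is $\frac12\ln6\approx0.896$. Symmetric circulations give only $\frac12\ln3\approx0.549$, so the 3-cycle in Theorem 4 is necessary.

**Contamination model.** Let $\mathcal X=\{1,2,3\}$. Let $\mathcal P_i$ contain the distributions with mass at least $A$ on letter $i$ and at least $B>0$ on each other letter. The adversary places the remaining mass $R=1-A-2B\ge0$. If $(B+R/2)^2\le AB$, then
$$E=\frac13\ln\frac{A(A+B)}{(B+R)(2B+R)} .$$

By symmetry, $3E=\sup_{(f,g)}\frac12(G_{12}^++G_{13}^+)$. The test $(\mathbf 1_{\{1\}},\mathbf 1_{\{2,3\}})$ attains the stated value. For the upper bound, note that $A\ge B+R$, and consider two cases.

- If both gains are positive, evaluate them at $p_1=(A,B+\frac R2,B+\frac R2)$, $p_2=(B+R,A,B)$ and $p_3=(B+R,B,A)$. On the resulting $Z_1$, the geometric mean $\sqrt{\zeta_2\zeta_3}$ lies between $(B+R)/A$ and $(A+B)/(2B+R)$.
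- If only one gain is positive, say $G_{12}$, use $p_1=(A,B+R,B)$ instead. This gives $\frac12G_{12}\le\ln\frac A{B+R}$.

## 6 Conclusion

We determined the optimal error exponents of randomized finite-memory tests for three full-support hypotheses, with or without an adaptive adversary. The vanishing-discount limit turns a machine into a convex partition, and an area inequality shows that no partition improves on a star. We have not determined the exact error at finite $S$. The counting argument is planar, and it does not settle the problem for four or more general hypotheses.

## A Proof of Theorem 2

By Assumption 1, all kernels $P$ have the same recurrent classes and transient states. Their stationary laws and absorption probabilities solve nonsingular linear systems, so the limit matrix $P^*$ is continuous in $P$. Hence
$$h_P=(I-P+P^*)^{-1}(I-P^*)r$$
is continuous, and therefore bounded on the compact family of kernels.

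We have $r=\bar r_P+(I-P)h_P$ and $P\bar r_P=\bar r_P$ (Puterman 1994, Section 8.2). It follows that
$$(1-\gamma)(I-\gamma P)^{-1}r-\bar r_P=(1-\gamma)\big[h_P-(1-\gamma)(I-\gamma P)^{-1}Ph_P\big].$$
The right side has sup norm at most $2(1-\gamma)\max_P\|h_P\|_\infty$. This proves uniform convergence, so the limit commutes with $\max_P$.

For any adaptive adversary, (3) gives
$$V_\gamma(s_t)\ge r(s_t)+\mathbb E[V_\gamma(s_{t+1})\mid\text{past}]-(1-\gamma)\max_sV_\gamma(s).$$
Taking expectations and summing bounds the long-run average cost by $(1-\gamma)\max_sV_\gamma(s)$. Now let $\gamma\to1$. ∎

## B Proof of Theorem 3

Set $r_j(s)=7e^{L_{ij}}$ if $d(s)=i\ne j$, and $r_j(s)=0$ if $d(s)=j$. Under hypothesis $j$, every stationary adversary has average cost at most $2$ from $s_0$. By Theorem 2, we can fix $\gamma$ such that the three robust discounted values satisfy $(1-\gamma)V_j(s_0)\le3$.

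Write $V=(V_1,V_2,V_3)$ and
$$U(s,x)=\gamma\sum_{s'}\pi(s'\mid s,x)V(s')+(1-\gamma)V(s_0).$$
This is a convex combination of the vectors $V(s')$. By (3), for every $p_j\in\mathcal P_j$,
$$V_j(s)+3\ge r_j(s)+\sum_xp_j(x)U_j(s,x).\tag{5}$$

Define
$$C_s=\{\lambda\in\mathcal H(L):\ \lambda\cdot V(s)\le\lambda\cdot V(s')\text{ for all }s'\}.$$
Discard repetitions and sets with empty interior. The remaining sets are cells with disjoint interiors. They still cover $\mathcal H(L)$, since their union is closed and dense in it.

Suppose that $\lambda>0$ and $\lambda\circ p(x)\in C_s$ for every $x$. Then $\lambda=\sum_x\lambda\circ p(x)$ lies in $\mathcal H(L)$, and
$$\sum_x(\lambda\circ p(x))\cdot U(s,x)\ge\lambda\cdot V(s).$$
Multiply (5) by $\lambda_j$ and sum over $j$. With $i=d(s)$, we obtain
$$7\sum_{j\ne i}e^{L_{ij}}\lambda_j\le3\lambda_i+3\sum_{j\ne i}\lambda_j\le6\sum_{j\ne i}e^{L_{ij}}\lambda_j,$$
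which is impossible. So $C_s$ is thin. ∎

## C Proof of Theorem 4

Fix $w$, and assume $\eta<1$. Constants in $O(\cdot)$ depend only on $w$ and $p_{\min}$.

Since $w$ is a circulation, $c=w_{i,i+1}-w_{i+1,i}$ does not depend on $i$. After exchanging two hypotheses if necessary, $c\ge0$. Put
$$\beta_k=w_{k+2,k+1},\qquad \sigma_k=L_{k+1,k+2},\qquad \sigma=\sigma_1+\sigma_2+\sigma_3.$$
Then $w_{k+1,k+2}=\beta_k+c$, and
$$\sum_{i\ne j}w_{ij}L_{ij}=\sum_k\beta_k\,(L_{k+1,k+2}+L_{k+2,k+1})+c\,\sigma.\tag{6}$$

For positive beliefs, let $y_k=\ln(\lambda_{k+1}/\lambda_{k+2})$, so that $y_1+y_2+y_3=0$. The *area* $|\cdot|$ is the measure $dy_1\,dy_2$. *Chart $k$* is the pair of coordinates
$$(u,v)=\big(\lambda_{k+2}/\lambda_{k+1},\ \lambda_k/\lambda_{k+1}\big).$$
It maps segments to segments, and its area element is $du\,dv/(uv)$. A *rescaling* $\lambda\mapsto\zeta\circ\lambda$, with $\zeta>0$, preserves segments, area and thinness.

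### C.1 The Shape of a Thin Cell

**Lemma 1.** *There is $K\ge2$, depending only on $p_{\min}$, such that every thin cell $C\subset\mathcal H(L)$ has an interior point $o$ with the following property. For every $\lambda\in C$, the largest of the three numbers $\lambda_i/o_i$ is at most $K$ times the second largest.*

*Proof.* Let $O_i$ be the set of $o\in\operatorname{int}C$ for which some $\lambda\in C$ has $\lambda_i/o_i>K\lambda_j/o_j$ for both $j\ne i$. These sets are open. We must show that they do not cover $\operatorname{int}C$.

First, they are disjoint when $K$ is large. Suppose $o\in O_1\cap O_2$, and rescale so that $o=(1,1,1)$. Then $C$ contains $(1,1,1)$ and vectors within $1/K$ of $(1,0,0)$ and $(0,1,0)$ in sup norm. Every vector in the compact set
$$D=\{(a,b,1):\ 2\le a,b\le2p_{\min}^{-2}\}$$
is a combination of $(1,1,1)$, $(1,0,0)$ and $(0,1,0)$ with coefficients at least $1$. By continuity of matrix inversion, $D\subset C$ once $K$ is large enough in terms of $p_{\min}$. But every posterior of $(2/p_{\min},2/p_{\min},1)$ is proportional to a vector in $D$. This contradicts thinness.

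Since $\operatorname{int}C$ is connected, a cover would force $\operatorname{int}C=O_i$ for a single $i$. The function $\lambda_i/\sum_{j\ne i}\lambda_j$ is bounded on $\mathcal H(L)$. Choose $o\in\operatorname{int}C$ at which it exceeds half of its supremum over $C$. Membership in $O_i$ gives a point of $C$ at which it is more than $K$ times as large, a contradiction. ∎

When discussing one cell, we rescale so that $o=(1,1,1)$. In chart $k$, define the *slice* at depth $t\in[0,\infty]$ by
$$I_k(t)=\{u:(u,e^{-t})\in C\}.$$
If $t>\ln K$, then $\lambda_{k+1}>K\lambda_k$ on this slice. By Lemma 1, $\lambda_k$ is then strictly the smallest coordinate, and
$$I_k(t)\subset[1/K,K].\tag{7}$$
For such $t$, let $a_k(t)$ be the length of the interval $\ln I_k(t)$, or $0$ if the slice is empty. In particular, $a_k(\infty)$ is the logarithmic length of the contact of $C$ with the edge $\lambda_k=0$.

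Taking convex combinations with $o$ shows that, for $0<t'<t\le\infty$,
$$I_k(t')\supset(1-\tau)I_k(t)+\tau\quad\text{for some }\tau\in[0,e^{-t'}].\tag{8}$$

### C.2 Widths and Tests

**Lemma 2.** *Let $J$ be a nonempty set of indices other than $i$. Suppose that $a_j\ge0$ and $\sum_{j\in J}w_{ij}a_j>\kappa(w)$. Then there are positive multiples $Q_l$ of members of $\mathcal P_l$, for $l\in J\cup\{i\}$, such that*
$$\sum_{j\in J}e^{-a_j}Q_j(x)<Q_i(x)<\sum_{j\in J}Q_j(x)\quad\text{for all }x.$$

*Proof.* The inequalities are strict, so it suffices to find nonnegative multiples. Suppose there are none. Then the convex cone of vectors
$$\Big(Q_i-\sum_{j\in J}e^{-a_j}Q_j,\ \ \sum_{j\in J}Q_j-Q_i\Big)$$
misses the open positive orthant. Separation gives a nonzero pair $(g,f)\ge0$ whose inner product with every vector of the cone is nonpositive. That is,
$$pg\le pf\quad(p\in\mathcal P_i),\qquad qf\le e^{-a_j}qg\quad(q\in\mathcal P_j,\ j\in J).$$
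By full support, if one of $f,g$ vanished then both would. So $(f,g)$ is a test with $G_{ij}(f,g)\ge a_j$ for $j\in J$, contrary to (1). ∎

**Lemma 3.** *There is $t_0\ge2\ln K$, independent of the cell and of $L$, such that for all $k$ and all $t,t'\in[t_0,\infty]$,*
$$a_k(\infty)\le a_k(t)+\eta,\qquad(\beta_k+c)\,a_k(t)+\beta_{k-1}\,a_{k-1}(t')\le\kappa(w)+\eta .$$

*Proof.* The first inequality follows from (7) and (8).

For the second, put $i=k+1$. The two coefficients are $w_{i,i+1}$ and $w_{i,i-1}$. If no $t_0$ works, there are rescaled thin cells $C_n$ that violate the inequality for a fixed $k$, at depths tending to $\infty$. Pass to a subsequence along which each of the two slices is either always empty or has convergent endpoints. This is possible by (7).

The limits of the nonempty slices are segments on the edges joining vertex $i$ to the vertices $j$ in some nonempty set $J$. Their logarithmic lengths satisfy $\sum_{j\in J}w_{ij}a_j\ge\kappa(w)+\eta$. After one fixed rescaling, these segments are given by $1\le\lambda_j/\lambda_i\le e^{a_j}$. Let $C_\infty$ be the convex hull of the segments and $o$, and take $Q$ from Lemma 2.

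- If $|J|=2$, the hull of the two segments is $\{\sum_{j\in J}e^{-a_j}\lambda_j\le\lambda_i\le\sum_{j\in J}\lambda_j\}$. Every vector $Q(x)$ lies in its interior.
- If $|J|=1$, complete $Q$ with a sufficiently small positive multiple of a member of the third uncertainty set. Every $Q(x)$ then lies in the interior of the triangle spanned by the segment and $o$.

In both cases, the finitely many vectors $Q(x)=\lambda\circ p(x)$ are interior to $C_\infty$. They therefore belong to $C_n$ for large $n$, which contradicts thinness. ∎

*Leg $k$* of a cell is its part at depths $t>t_0$ in chart $k$. The three legs are disjoint. Outside them, $y_l\ge-t_0$ for all $l$, so the rest of the cell has area at most $9t_0^2/2$.

### C.3 The Area Inequality

Let
$$\Gamma_i=\Big\{\lambda:\ \lambda_i\ge\sum_{j\ne i}e^{L_{ij}}\lambda_j\Big\}$$
be the three corners. We call the cells and the corners *pieces*. They are convex, have disjoint interiors, and cover $\Delta$.

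Fix $\ell\ge2t_0$. For a positive belief $z$, consider the triangle with vertices
$$z^{(3)}=z,\qquad z^{(2)}=z\circ(1,1,e^\ell),\qquad z^{(1)}=z\circ(1,e^\ell,e^\ell).$$
For every $k$, the belief $z^{(k-1)}$ is obtained from $z^{(k)}$ by multiplying coordinate $k$ by $e^\ell$. If $z^{(k)}=(u,v)$ in chart $k$, the opposite side is
$$\{(u',e^\ell v):\ u\le u'\le e^\ell u\}.\tag{9}$$
Call an interior point $(u,v)$ of a piece *$k$-free* if the same piece meets (9). This notion is invariant under rescaling.

In chart $k$, the corner $\Gamma_{k-1}$ is $\{u\ge\alpha+\alpha'v\}$, where
$$\alpha=e^{L_{k+2,k+1}},\qquad \alpha'=e^{\sigma_{k+1}}.$$
All its interior points are $k$-free, since we may take $u'=e^\ell u$.

Let $F_k$ consist of $\operatorname{int}\Gamma_{k-1}$ and the $k$-free points in leg $k$ of every cell. The three sets $F_k$ are disjoint. Let $N$ be the set of positive beliefs outside their union.

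**Lemma 4.** $|N|\ge\ell(\sigma-\ell)$.

*Proof.* We may assume that $|N|<\infty$ and $\sigma>\ell$.

*Step 1: for almost every $z$, at most one index $k$ has $z^{(k)}\in F_k$.*

Exclude the null set of $z$ for which a vertex lies on the boundary of a piece. Any two indices have the form $k,k-1$. Suppose that $z^{(k)}\in F_k$ and $z^{(k-1)}\in F_{k-1}$.

If these points lie in the same piece, that piece is a cell, and they lie in its legs $k$ and $k-1$. The ratio $\lambda_{k+2}/\lambda_{k+1}$ is the same at both points. By (7), after rescaling it is at least $1/K$ in leg $k$, and less than $Ke^{-t_0}\le1/K$ in leg $k-1$. This is impossible.

If they lie in different pieces, each piece contains a segment from its vertex to the opposite side of the triangle. Two such segments intersect. Each is interior to its piece, except possibly at its far endpoint. The intersection must therefore be the far endpoint of both, which can only be the third vertex. That vertex then lies on the boundary of a piece, a case we have excluded.

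*Step 2: a reference partition.*

Define
$$T=\{y_k\le\sigma_k\text{ for all }k\},\qquad W_k=\{y_k<\sigma_k,\ y_{k+1}>\sigma_{k+1}\}.$$
Since $\sigma>0$, the three inequalities $y_k>\sigma_k$ cannot all hold. Thus $T,W_1,W_2,W_3$ partition the positive beliefs up to a null set, and $|T|=\sigma^2/2$.

We claim that $|W_k\setminus F_k|<\infty$. In chart $k$, we have $W_k=\{u>e^{-\sigma_k},\ u>\alpha'v\}$. Split this set at $u=\alpha$.

- For $u>\alpha$, the points outside $\Gamma_{k-1}$ satisfy $a,b<1<a+b$, where $a=\alpha/u$ and $b=\alpha'v/u$. Their area is $\int_0^1-\ln(1-a)\,da/a<\infty$.
- For $e^{-\sigma_k}<u\le\alpha$ and sufficiently small $v$, the point lies in $\mathcal H(L)$. As there are finitely many cells, it lies in leg $k$ of any cell containing it, and hence in $F_k\cup N$. The rest of this strip within $W_k$ has finite area.

This proves the claim. Up to a null set, $F_k\setminus W_k$ is contained in $T\cup\bigcup_{l\ne k}(W_l\setminus F_l)$. Hence $\mathbf 1_{F_k}-\mathbf 1_{W_k}$ is integrable.

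*Step 3: integration.*

Each map $z\mapsto z^{(k)}$ preserves area. By Steps 1 and 2,
$$|T|-|N|=\int\sum_k(\mathbf 1_{F_k}-\mathbf 1_{W_k})(z^{(k)})\,dz\le\int\Big(1-\sum_k\mathbf 1_{W_k}(z^{(k)})\Big)dz .$$
Put $Y_k=y_k(z^{(k)})=y_k(z^{(k-1)})$. Then $Y_1+Y_2+Y_3=\ell$, and $z^{(k)}\in W_k$ exactly when $Y_k<\sigma_k$ and $Y_{k+1}>\sigma_{k+1}$. Since $\sigma>\ell$, the last integrand is almost everywhere the indicator of $\{Y_k\le\sigma_k\text{ for all }k\}$. This set has area $(\sigma-\ell)^2/2$. Therefore
$$|N|\ge\frac{\sigma^2-(\sigma-\ell)^2}{2}\ge\ell(\sigma-\ell).\qquad∎$$

### C.4 The Charge of a Cell

For each cell $C$, define its *charge*
$$\Phi(C)=\sum_k\beta_k\,a_k(\infty)+\frac c\ell\,|N\cap C|.$$
The hexagon meets the edge $\lambda_k=0$ in a segment of logarithmic length $L_{k+1,k+2}+L_{k+2,k+1}$, and the cells cover this segment. By (6) and Lemma 4,
$$\sum_{i\ne j}w_{ij}L_{ij}\le\sum_C\Phi(C)+c\,\ell.\tag{10}$$

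**Choice of scale.** For each cell, let $m_k=\sup\{t:I_k(t)\ne\emptyset\}$. Consider the scales
$$\ell_n=t_0^2(2/\eta)^n,\qquad1\le n\le\lceil3/\eta\rceil.$$
The intervals $(\eta\ell_n,2\ell_n]$ are disjoint, and each cell has three numbers $m_k$. Hence we can choose $\ell=\ell_n$ so that at most $\eta S$ cells have some $m_k\in(\eta\ell,2\ell]$.

Call the other cells *regular*. Each leg of a regular cell is either *short*, meaning $m_k\le\eta\ell$, or *long*, meaning $m_k>2\ell$. Note that $\ell$ is bounded independently of $S$ and $L$, and that $\eta\ell\ge2t_0^2\ge2t_0\ge2$.

**Lemma 5.** *Every cell has $|N\cap C|=O(\ell)$. A regular cell has at most one index $k$ for which leg $k$ is long and leg $k+1$ is short. If there is such an index, then*
$$|N\cap C|\le\ell\sup_{t_0<t\le\ell}a_k(t)+O(\eta\ell).$$
*If a regular cell has no such index, then $|N\cap C|=O(\eta\ell)$.*

*Proof.* The part of $C$ outside its legs has area $O(t_0^2)=O(\eta\ell)$.

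Consider an interior point $(u,e^{-t})$ of leg $k$ with $t>\ell$, and let $u^*=\max I_k(t)$. By (7) and (8), the slice $I_k(t-\ell)$ contains a number $u'$ with
$$(1-e^{\ell-t})u^*\le u'\le K\le e^\ell u.$$
So the point is $k$-free whenever $u\le(1-e^{\ell-t})u^*$. The part of $N$ in this leg at depths above $\ell$ therefore has area at most
$$\int_\ell^\infty-\ln(1-e^{\ell-t})\,dt=\frac{\pi^2}6.$$
Every slice of a leg has logarithmic length at most $2\ln K$. This proves the first assertion. It also shows that a short leg has area $O(\eta\ell)$.

Now suppose that leg $k+1$ is long. A point at depth $2\ell$ in that leg has, in chart $k$, coordinates with $u=e^{2\ell}$ and $v/u\in[1/K,K]$. Join it to $o=(1,1)$. For each $t\in(t_0,\ell-t_0]$, this segment contains a point $(u',e^{\ell-t})$ with
$$K\le e^{\ell-t}/K\le u'\le Ke^{\ell-t}\le e^\ell/K.$$
By (7) and (9), every interior point of leg $k$ at such a depth is $k$-free. Leg $k$ then contributes only $O(t_0)$ to $|N\cap C|$.

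In a regular cell, the only remaining contribution comes from a long leg $k$ with leg $k+1$ short. Among three cyclically ordered legs there is at most one such leg. Its part at depths in $(t_0,\ell]$ has area at most $\ell\sup_{t_0<t\le\ell}a_k(t)$. ∎

**Completion of the proof.** At most one cell meets all three edges of $\Delta$ in positive length. To see this, separate two such cells weakly by a nonzero linear functional. It cannot vanish on a whole edge, since both cells have interior points in $\Delta$. It must then have strictly opposite signs at the two ends of each edge, which is impossible for a triangle.

This possible cell and the irregular cells number at most $\eta S+1$. By Lemma 5, each has charge $O(1)$. Let $C$ be any other cell.

Suppose that leg $k$ of $C$ is long and leg $k+1$ is short. Then $a_{k+1}(\infty)=0$. Lemmas 5 and 3 give
$$\begin{aligned}\Phi(C)&\le\beta_ka_k(\infty)+\beta_{k-1}a_{k-1}(\infty)+c\sup_{t_0<t\le\ell}a_k(t)+O(\eta)\\&\le\sup_{t_0<t\le\ell}\big[(\beta_k+c)a_k(t)+\beta_{k-1}a_{k-1}(\infty)\big]+O(\eta)\\&\le\kappa(w)+O(\eta).\end{aligned}$$

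If there is no such $k$, the area term in $\Phi(C)$ is $O(\eta)$. At most two of the contacts $a_l(\infty)$ are positive, so Lemma 3 again gives $\Phi(C)\le\kappa(w)+O(\eta)$.

Substituting into (10),
$$\sum_{i\ne j}w_{ij}L_{ij}\le\big(\kappa(w)+O(\eta)\big)S+c\,\ell+O(1).$$
Since $\ell$ is bounded independently of $S$ and $L$, replacing $\eta$ by a small multiple of itself proves Theorem 4. ∎

## D Proof of Theorem 5

Choose $\theta\le1/3$ so that $\theta\,pg/pf\le1/2$ for every test used and every $p\in\bigcup_j\mathcal P_j$. Take $\delta$ small enough that the factors in step 6 are at most $1$. The machine is then well defined and irreducible. By Theorem 2, it suffices to bound the stationary law $\mu$ under each stationary adversary $(p_s)$.

Consider a block with junction $a$ and $m$ inner states. Write
$$\rho_s=\frac{p_sg}{p_sf},\qquad \varphi_s=\mu(s)P(s,s-1).$$
Let $\xi$ be the stationary flow along the ordinary move from $a$ to $a+1$. The shortcut carries flow $\theta^m\xi$. Balancing the flow across each cut in the block gives
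$$\varphi_{a+1}=(1+\theta^m)\xi,\qquad\varphi_{s+1}=\theta\rho_s\varphi_s+\theta^m\xi\quad(a<s\le a+m).$$
Since $\theta\rho_s\le1/2$, iteration yields
$$\varphi_{a+m+1}=\theta^m\xi\Big(\prod_{s=a+1}^{a+m}\rho_s+\omega\Big)\quad\text{with }1\le\omega\le2.\tag{11}$$

At a junction $a$ other than a tip, $\xi=\theta\mu(a)=\varphi_a$. Multiplying (11) along arm $i$ and using step 6, we get
$$\frac{\mu(\text{center})}{\mu(\text{tip }i)}=\delta e^{\psi_i}\prod_{\text{blocks of arm }i}\Big(\prod_s\rho_s+\omega\Big).$$

Suppose that hypothesis $j$ is true. In arm $j$, every $\rho_s$ is at most $1$, so the product over blocks is at most $3^k$. In an arm $i\ne j$, we have $\rho_s\ge e^{G_{ij}(f,g)}$ and $\omega\ge1$, so the product is at least $e^{A_{ij}}$. Thus
$$\mu(\text{tip }i)\le\frac{\mu(\text{tip }i)}{\mu(\text{tip }j)}\le3^ke^{-A_{ij}-\psi_i+\psi_j}.$$

The same balance equations bound the total mass away from the tips by $\delta$ times a constant independent of $\delta$ and of the adversary. Taking $\delta$ small enough absorbs this mass into the factor $2$. ∎

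## E Proof of Theorem 1

**Necessity.** Let $b>0$ be achievable, and let $0<\tau<1$. For large $S$, Theorem 3 applies with $L_{ij}=\tau Sb_{ij}$. Theorem 4 gives
$$\tau\sum_{i\ne j}w_{ij}b_{ij}\le\kappa(w)+\eta+c_0/S.$$
Let $S\to\infty$, then $\eta\to0$ and $\tau\to1$.

**Sufficiency.** For an index $i$ and a test $(f,g)$, form the vector with entries $G_{ij}(f,g)^+$ in row $i$ and zeros in the other rows. Let $\mathcal A$ be the set of vectors that lie coordinatewise below
$$(a_{ij}+\psi_i-\psi_j)_{i\ne j}$$
for some finite convex combination $a$ of these vectors and some $\psi\in\mathbb R^3$. The set $\mathcal A$ is convex.

Every vector in $\mathcal A$ is achievable. Indeed, give each term of the convex combination a block in the corresponding arm, adding terms of weight zero so that no arm is empty. Let $k$ be the number of blocks. A term of weight $\nu$ receives $m=\lfloor\nu(S-k-1)\rfloor$ inner states, so the machine has at most $S$ states. Now apply Theorem 5 with $S\psi$ in place of $\psi$. By a diagonal argument, every vector in the closure of $\mathcal A$ is also achievable.

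The support function $\sup_{a\in\mathcal A}\sum_{i\ne j}w_{ij}a_{ij}$ is infinite if some $w_{ij}<0$. Because $\psi$ is unrestricted, it is also infinite unless $\sum_jw_{ij}=\sum_jw_{ji}$ for every $i$. For a circulation, it equals $\kappa(w)$. By separation, the closure of $\mathcal A$ is exactly the set defined by (2).

**The minimax exponent.** The largest error of a machine lies between $\max_{i\ne j}e_{ij}$ and $2\max_{i\ne j}e_{ij}$. Apply Theorems 3 and 4 with all $L_{ij}$ equal and with a circulation that attains $E$. For every $\eta>0$, this gives
$$P^*(S)\ge\tfrac17e^{-(E+\eta)S-c_0}.$$
Conversely, the vector with all entries equal to $E$ satisfies (2), so it is achievable. Hence $-S^{-1}\ln P^*(S)\to E$. ∎
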